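# Critical Rates of Dependence for the Gumbel Limit of Sample Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Wu showed that the studentized maximum deviation of an $m\times m$ sample covariance matrix is asymptotically Gumbel if the correlations between products of coordinates decay fast enough. We ask how far this requirement can be relaxed. Under their moment and growth conditions, and non-degeneracy conditions on the products that involve no decay rate, it suffices that all but $O(m^{2-c})$ of the ordinary correlations be $o(\rho^*(m))$. The rate $\rho^*$ depends on the tails. It is $(\log m)^{-1/2}$ under $L^4$–$L^2$ norm equivalence, $(\log m)^{-1}$ for bounded coordinates, $(\log m)^{-1}(\log\log m)^{-2/p}$ for exponential tails of order $p$, and $(\log m)^{-(r-2)/(r-4)}$ under $r>4$ moments. Examples with polynomially growing $m$ show that $o$ cannot be replaced by $O$ in any of the four cases. For stationary causal processes with non-degenerate products, under the same moment and growth conditions, we weaken their condition $\Psi_4(k)=o(1/\log k)$ on the physical dependence measure to $\Psi_4(k)=o((\log k)^{-1/4})$. A linear process shows that this is best possible.

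*Keywords:* Berman's condition, covariance matrix, long memory, maximum deviation, physical dependence measure, test for bandedness.

## 1. Introduction

Consider an $n\times m$ data matrix $(X_{ki})$ whose rows are independent copies of a vector $X=(X_1,\dots,X_m)$ with covariance matrix $\Sigma=(\sigma_{ij})$. The dimension $m=m_n$ tends to infinity, and the law of $X$ may depend on $n$. Let $\bar X_i$ be the mean of column $i$. Let $\hat\sigma_{ij}$ and $\hat\tau_{ij}$ be the empirical mean and variance, with divisor $n$, of the numbers $(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$, $1\le k\le n$. Put
$$
M_n=\max_{i<j}\frac{|\hat\sigma_{ij}-\sigma_{ij}|}{\sqrt{\hat\tau_{ij}}},\qquad
G_n=nM_n^2-4\log m+\log\log m+\log(8\pi).
$$
Simultaneous confidence intervals and tests for $\Sigma$ can be calibrated by the Gumbel limit
$$
\lim_{n\to\infty}P(G_n\le y)=\exp(-e^{-y/2})\quad\text{for all }y\in\mathbb R. \tag{1}
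$$
Since $M_n$ is invariant under changes of location and scale, we take $EX_i=0$ and $EX_i^2=1$ throughout.

Limits of this type go back to Jiang (2004) for i.i.d. entries, and to Cai and Jiang (2011) for banded Gaussian populations. Xiao and Wu (2011) proved (1) for general populations, under decay conditions on $\operatorname{Cor}(X_iX_j,X_kX_l)$. Their leading example is a stationary process
$$
X_i=g(\epsilon_i,\epsilon_{i-1},\dots) \tag{2}
$$
with i.i.d. innovations $\epsilon_i$. As in Wu (2005), let $\delta_4(j)$ be the $L^4$ norm of the change in $X_j$ when $\epsilon_0$ is replaced by an independent copy, and put $\Psi_4(k)=(\sum_{j\ge k}\delta_4(j)^2)^{1/2}$.

**Theorem 1** (Xiao and Wu, 2011, Theorem 2 and Lemma 3). *Let the process (2) satisfy $0<\Psi_4(0)<\infty$ and one of the moment and growth conditions (A4), (A4′) of Section 2. Suppose that no product $X_iX_j$ is constant and no two different products are perfectly correlated. If $\Psi_4(k)=o(1/\log k)$, then (1) holds.*

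The rate $1/\log k$ comes from the condition of Berman (1964) for Gaussian maxima, where it is sharp (Mittal and Ylvisaker, 1975). For sample correlations, a different rate has appeared in special models. Fan and Jiang (2019) found a phase transition at correlation $(\log m)^{-1/2}$ in equicorrelated normal populations; see also Heiny, Jiang, Pham and Qi (2026). Jiang and Pham (2023) found the same rate for the largest uncentered sample correlation of a Gaussian population with monotone Toeplitz covariance.

In a Gaussian population $\Sigma$ determines the fourth moments, and extensions have relied on similar identities. Jiang and Pham discuss populations whose first four moments are Gaussian. Cai, Liu and Xia (2013), in the two-sample problem, combine a logarithmic condition on the correlations with an identity of elliptical type for the fourth moments.

We show that no such identity is needed. Under (A4) or (A4′) and non-degeneracy conditions on the products, a logarithmic bound on most entries of $\Sigma$ implies (1). We find the critical bound for four classes of populations, with matching counterexamples in polynomial dimension. The critical bound changes with the tails. In particular, Berman's condition on the autocovariances suffices for bounded processes (2) with non-degenerate products, but not for all such processes with sub-Gaussian marginals. We also show that the best exponent of $\log k$ in Theorem 1 is $1/4$.

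Section 2 states the main result. Section 3 treats stationary and linear processes, and Section 4 treats the test for bandedness. Proofs are in Section 5, and the Gaussian tools they use are in Section 6.

## 2. Main result

Let $\mathcal I_n=\{(i,j):1\le i<j\le m\}$. For $\alpha=(i,j)$ and $\beta$ in $\mathcal I_n$, put
$$
\tau_\alpha=\operatorname{Var}(X_iX_j),\qquad Y_\alpha=\frac{X_iX_j-\sigma_{ij}}{\sqrt{\tau_\alpha}},\qquad R_{\alpha\beta}=E\,Y_\alpha Y_\beta .
$$
We use the following conditions.

**(A1)** $\liminf_n\min_\alpha\tau_\alpha>0$.

**(A2°)** There are sets $\mathcal J_n\subset\mathcal I_n$ with $|\mathcal J_n|/|\mathcal I_n|\to1$ such that, for each fixed $\eta>0$,
$$
\limsup_n\max_{\alpha\ne\beta\in\mathcal J_n}|R_{\alpha\beta}|<1,\qquad
\max_{\alpha\in\mathcal J_n}\#\{\beta\in\mathcal J_n:|R_{\alpha\beta}|>\eta\}\le m^{o(1)} .
$$

**(A4)** For some $t>0$ and $0<p\le4$, $\max_iE\exp(t|X_i|^p)=O(1)$ and $\log m=o(n^{p/(4+2p)})$.

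**(A4′)** For some $q,\delta>0$, $\max_iE|X_i|^{4q+4+\delta}=O(1)$ and $m=O(n^q)$.

Conditions (A1), (A4) and (A4′) are those of Xiao and Wu. Condition (A2°) follows from their (A2) together with either of their conditions (A3) and (A3′), but it prescribes no rate of decay. It excludes populations such as the Walsh functions, whose $\binom m2$ products contain only $O(m)$ distinct variables. It holds automatically for the processes of Section 3.

We consider four classes of populations. The constant $K$ does not depend on $n$.

| Class | Assumption | Critical rate $\rho^*(x)$, $x\ge16$ |
|---|---|---|
| (C1) | $\Vert\sum_ia_iX_i\Vert_4\le K\Vert\sum_ia_iX_i\Vert_2$ for all $a\in\mathbb R^m$ | $(\log x)^{-1/2}$ |
| (C2) | $\Vert X_i\Vert_\infty\le K$ for all $i$ | $(\log x)^{-1}$ |
| (C3) | $\Vert X_i\Vert_k\le Kk^{1/p}$ for all $i$ and $k\ge1$, with $p>0$ fixed | $(\log x)^{-1}(\log\log x)^{-2/p}$ |
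| (C4) | $\Vert X_i\Vert_r\le K$ for all $i$, with $r>4$ fixed | $(\log x)^{-(r-2)/(r-4)}$ |

Class (C1) contains Gaussian vectors, log-concave vectors, and linear images of independent variables with bounded kurtosis. Class (C3) is equivalent to a uniform bound on $E\exp(t|X_i|^p)$ for some $t>0$.

**Theorem 2.** *Assume (A1), (A2°), and (A4) or (A4′). Let the population belong to one of the four classes, with critical rate $\rho^*$. Suppose that, for some $c>0$ and some nonnegative $\rho_n=o(\rho^*(m))$,*
$$
\#\{(i,j)\in\mathcal I_n:|\sigma_{ij}|>\rho_n\}=O(m^{2-c}). \tag{3}
$$
*Then (1) holds.*

**Theorem 3.** *Fix one of the four classes and a sequence $m\to\infty$ with $m=O(n^q)$, where $4q+4<r$ in case (C4). There are populations in this class which satisfy (A1), (A2°) and (A4′), have $\sigma_{ij}=\rho^*(m)/2$ for all $i\ne j$, and violate (1).*

**Remark 1.** A factor $U$ common to all coordinates contributes $EU^2$ to their covariances, and $\operatorname{Var}(U^2)$ to the covariances of their products. The latter becomes visible in $M_n$ at size $1/\log m$. The critical rate is the smallest order of $EU^2$ that the class allows when $EU^4\asymp1/\log m$. Theorem 2 says that, under (A2°), no form of dependence is worse than one such factor. Theorem 3 concerns the worst case in a class. A necessary condition for individual linear processes is given in Theorem 6.

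## 3. Examples

### 3.1 Stationary processes

Let each row be distributed as $(X_1,\dots,X_m)$ for a fixed process (2), and write $\gamma_k=EX_0X_k$.

**Theorem 4.** *Assume (A4) or (A4′), and $\operatorname{Var}(X_0X_k)>0$ for all $k\ge1$. Then (A1) and (A2°) hold, and each of the following conditions implies (1).*

*(i) The process belongs to one of the four classes, and $\gamma_k=o(\rho^*(k))$.*

*(ii) $\Psi_4(k)=o((\log k)^{-1/4})$.*

Part (i) does not involve the dependence measure. For example, it covers every uncorrelated process that meets the standing assumptions, even if $\Psi_4$ is infinite. The next result shows that its rates cannot be relaxed by any diverging factor. Class (C1) is dealt with in Section 3.2.

**Theorem 5.** *Fix one of (C2), (C3), (C4), a sequence $m$ as in Theorem 3, and positive numbers $\omega_k\to\infty$. There is a process (2) in this class, with $\Psi_4(0)<\infty$, $\operatorname{Var}(X_0X_k)>0$ for $k\ge1$, and*
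$$
|\gamma_k|\le\omega_k\,\rho^*(k)\quad\text{for all }k\ge16,
$$
*such that $G_n\to-\infty$ in probability along a subsequence.*

Along that subsequence, a test with Gumbel critical values has size tending to zero. Taking (C3) with $p=2$ and $\omega_k=(\log\log k)^{1/2}$ gives a counterexample with sub-Gaussian marginals and $\gamma_k\log k\to0$. With five moments, even $\gamma_k=O((\log k)^{-2.9})$ is not enough.

### 3.2 Linear processes

Let $X_i=\sum_{j\ge0}a_j\epsilon_{i-j}$, where $\sum_ja_j^2=1$, $E\epsilon_0=0$ and $E\epsilon_0^2=1$. Define
$$
\Theta_n=\frac{\log m}{m^2}\sum_{i,j=1}^m\gamma_{i-j}^2 .
$$

**Theorem 6.** *Suppose that $m=O(n^q)$, $E|\epsilon_0|^r<\infty$ for some $r>4q+4$, and $\operatorname{Var}(\epsilon_0^2)>0$.*

*(i) If $\gamma_k\sqrt{\log k}\to0$, then (1) holds.*

*(ii) If (1) holds, then $\Theta_n\to0$. If $\Theta_n\to\infty$, then $G_n\to-\infty$ in probability.*

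*(iii) If $m=\lfloor n^q\rfloor$ and $|\gamma_k|$ is eventually nonincreasing, then (1) holds if and only if $\gamma_k\sqrt{\log k}\to0$.*

**Remark 2** (the exponent $1/4$ is sharp). In Theorem 6 take $a_j$ proportional to $(j+2)^{-1/2}(\log(j+2))^{-\beta}$, with $\beta>1/2$. Xiao and Wu consider this rate with $\beta=2$, and Theorem 1 requires $\beta>3/2$. Since $a_j$ decreases,
$$
\gamma_k\ge\sum_{j\ge k}a_j^2\asymp\Psi_4(k)^2\asymp(\log k)^{1-2\beta},
$$
so $\Theta_n\ge c(\log m)^{3-4\beta}$. By Theorems 4(ii) and 6(ii), the limit (1) holds exactly when $\beta>3/4$, and $G_n\to-\infty$ when $\beta<3/4$. At $\beta=3/4$ we have $\Psi_4(k)\asymp(\log k)^{-1/4}$, and (1) fails. Also $\gamma_k\le a_k\sum_{j<k}a_j+\sum_{j\ge k}a_j^2=O((\log k)^{-1/2})$ in that case, so the same process shows that Theorem 4(i) is sharp for (C1).

## 4. Testing for bandedness

To test $H_0:\sigma_{ij}=0$ for $|i-j|>B_n$, Xiao and Wu use
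$$
T_n=\max_{j-i>B_n}|\hat\sigma_{ij}|/\sqrt{\hat\tau_{ij}} .
$$
They allow any $B_n=o(m)$, given their decay conditions on the products. Those conditions are not part of $H_0$. The next theorem identifies the bandwidths for which (A2°) can replace them.

**Theorem 7.** *(i) Assume $H_0$, (A1), (A2°), and (A4) or (A4′). If $B_n=O(m^{1-c})$ for some $c>0$, then (1) holds with $T_n$ in place of $M_n$.*

*(ii) Let $m=O(n^q)$, $B_n=o(m)$ and $\log B_n/\log m\to1$. There are Gaussian populations satisfying $H_0$, (A1) and (A2°) for which $nT_n^2-4\log m+\log\log m\to-\infty$ in probability.*

## 5. Proof

Write $L=\log m$. The letters $c,C$ denote positive constants that do not depend on $n$, on the indices, or on the integer $s$ used below. All statements are for large $n$.

Sections 5.1 and 5.2 follow the scheme of Xiao and Wu: truncation, Zaitsev's inequality and factorial moments. We give the details because the dependence condition is weaker. The main new step is in Section 5.3. The lower bounds are proved in Sections 5.4 and 5.5.

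### 5.1 Reduction to sample means

Let $b=n^{1/(4+2p)}$ under (A4), and $b=n^{1/4}(\log n)^{-2}$ under (A4′). Let $\tilde X_i$ be $X_i1\{|X_i|\le b\}$ minus its mean. Let $\tilde Y_{ij}$ be $\tilde X_i\tilde X_j$ standardized to mean zero and variance one. Let $W_\alpha$ be $n^{-1/2}$ times the sum of $\tilde Y_\alpha$ over the rows, and let $(Z_\alpha)$ be a centered Gaussian vector with the covariance matrix of $(\tilde Y_\alpha)$.

**Lemma 8.** *Assume (A1), and (A4) or (A4′). Let $\mathcal A=\mathcal A_n$ be nonempty subsets of $\mathcal I_n$.*

*(i) $\max_\alpha\|\tilde Y_\alpha-Y_\alpha\|_2=o(1/L)$.*

*(ii) $\max_{\alpha\in\mathcal A}n(\hat\sigma_\alpha-\sigma_\alpha)^2/\hat\tau_\alpha=\max_{\alpha\in\mathcal A}W_\alpha^2+o_P(1)$.*

*(iii) Fix $d\ge1$ and $\lambda_0>0$. There is $t_n=o(L^{-1/2})$ such that*
$$
P(\min_{\mathbf a}|Z_\alpha|>u+t_n)-o(m^{-2d})\le P(\min_{\mathbf a}|W_\alpha|>u)\le P(\min_{\mathbf a}|Z_\alpha|>u-t_n)+o(m^{-2d}),
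$$
*uniformly over $u$ and over tuples $\mathbf a$ of at most $d$ indices whose covariance matrix has least eigenvalue at least $\lambda_0$.*

*(iv) Under (A4′), $\sup_u|P(\max_{\mathcal A}|W_\alpha|\le u)-P(\max_{\mathcal A}|Z_\alpha|\le u)|\to0$.*

*Proof. Step 1: Truncation.* Under either assumption, $p_n:=\max_iP(|X_i|>b)=o(1/(nm))$. So with probability tending to one no entry is truncated. By location invariance, $\hat\sigma_\alpha$ and $\hat\tau_\alpha$ may then be computed from the variables $\tilde X_{ki}$.

Some moment of order greater than four is bounded, so Hölder's inequality gives $\|X_i-\tilde X_i\|_4\le Cp_n^c=o(1/L)$. With (A1), this proves (i). The Cauchy–Schwarz inequality gives
$$
|E\tilde X_i\tilde X_j-\sigma_{ij}|\le Cp_n^{1/2}=o((nL)^{-1/2}).
$$

*Step 2: Estimated means and variances.* Let $v=\max_{i,j}E(\tilde X_i\tilde X_j)^4$. It is $O(1)$ under (A4) and $O(b^4)$ under (A4′). In both cases,
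$$
b^4L^2=o(n),\qquad (1+v)L^3=o(n).
$$
Apply Bernstein's inequality and a union bound over $i\le j$. The sample means of $\tilde X_i$ and $\tilde X_i\tilde X_j$ are uniformly within $O_P(\sqrt{L/n})$ of their expectations. Those of $(\tilde X_i\tilde X_j)^2$ are uniformly within $O_P(\sqrt{vL/n}+b^4L/n)=o_P(1/L)$.

Now let $\bar X_i$ denote the sample mean of $\tilde X_i$. The empirical standard deviation is a seminorm that vanishes on constants. Hence $\hat\tau_{ij}^{1/2}$ differs from the empirical standard deviation of $\tilde X_i\tilde X_j$ by at most
$$
|\bar X_i|\hat\sigma_{jj}^{1/2}+|\bar X_j|\hat\sigma_{ii}^{1/2}=O_P(\sqrt{L/n})=o_P(1/L).
$$
With $\tilde\tau_{ij}=\operatorname{Var}(\tilde X_i\tilde X_j)$, we obtain, uniformly in $\alpha$,
$$
\hat\tau_\alpha/\tilde\tau_\alpha=1+o_P(1/L),\qquad
\sqrt n(\hat\sigma_\alpha-\sigma_\alpha)=\tilde\tau_\alpha^{1/2}W_\alpha+o_P(L^{-1/2}),\qquad W_\alpha=O_P(\sqrt L).
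$$
This proves (ii).

*Step 3: Gaussian approximation.* Let $\xi=(\tilde Y_\alpha)_{\alpha\in\mathbf a}$. Under (A4′) we have $|\xi|\le Cb^2$, so $\xi$ satisfies the Bernstein condition (11) of Lemma 12 with $\kappa=Cb^2$.

Under (A4), put $b_0=b^{\max(2-p,0)}$. Then $\|\tilde X_i^2\|_k\le Cb_0k$ for all $k\ge1$; when $p<2$, this follows from $\tilde X_i^2\le(2b)^{2-p}|\tilde X_i|^p$. For $k\ge3$ we therefore have
$$
E|\xi|^k\le(E|\xi|^4)^{1/2}(E|\xi|^{2k-4})^{1/2}\le k!\,(Cb_0)^{k-2}.
$$
Since $\lambda_0|x|^2\le E\langle\xi,x\rangle^2$, condition (11) holds with $\kappa=Cb_0$.

In both cases $\delta_n:=\kappa L^{3/2}/\sqrt n\to0$. Apply Lemma 12 to $n$ copies of $\xi/\sqrt n$, with $t=t_n=(\delta_n/L)^{1/2}$. The error is at most $C\exp(-cL\delta_n^{-1/2})=o(m^{-2d})$, which proves (iii).

Under (A4′) we have $|\tilde Y_\alpha|\le C\sqrt n(\log n)^{-4}$, so Lemma 13 gives (iv). ∎

### 5.2 An intermediate step

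For an array $x$, write $[x]_s=(\operatorname{Av}|x|^s)^{1/s}$, where $\operatorname{Av}$ is the average over all its indices. The following condition replaces (A3) and (A3′) of Xiao and Wu.

**(A3°)** There are $\varepsilon_n\to0$ and $c,C>0$ such that $[R]_s\le\varepsilon_n/L+Cm^{-c/s}$ for all even $s\ge2$.

**Lemma 9.** *Conditions (A1), (A2°), (A3°), and (A4) or (A4′) imply (1). The conclusion remains true if $o(m^2)$ pairs are left out of the maximum.*

*Proof.* We may remove any omitted pairs from $\mathcal J_n$. By Lemma 8(i), the correlations of $(Z_\alpha)$ differ from $R$ by $o(1/L)$ uniformly, so they also satisfy (A2°) and (A3°). Define $u=u_n(y)>0$ by
$$
u^2=4L-\log L-\log(8\pi)+y. \tag{4}
$$
With $\bar\Phi$ the standard normal tail, $2|\mathcal I_n|\bar\Phi(u)\to e^{-y/2}$.

Let $N_n$ count the $\alpha\in\mathcal J_n$ with $|W_\alpha|>u$. Its $d$th factorial moment is $\sum_{\mathbf a}P(\min_{\mathbf a}|W_\alpha|>u)$, summed over ordered $d$-tuples of distinct indices. For a tuple that is not separated in the sense of Lemma 11, bound its term by that of the subtuple $\mathbf a'$ given there. Since $(u\pm t_n)^2=u^2+o(1)$, Lemmas 8(iii) and 11 show that the factorial moment tends to $e^{-dy/2}$. Thus $N_n$ is asymptotically Poisson with mean $e^{-y/2}$.

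By Lemma 8(iii) with $d=1$, the expected number of exceedances outside $\mathcal J_n$ tends to zero. Lemma 8(ii) completes the proof. ∎

### 5.3 From second moments to fourth moments

Let $\mu_{ijkl}=EX_iX_jX_kX_l$, and let the indices of the arrays $\sigma$ and $\mu$ range over $\{1,\dots,m\}$. The matrix $\Sigma$ does not control an individual $\mu_{ijkl}$, but it does control every even moment of the array $\mu$. To see this, take independent copies $X^{(1)},\dots,X^{(s)}$ of $X$ and define
$$
F_s=\frac1m\sum_{i=1}^m X_i^{(1)}X_i^{(2)}\cdots X_i^{(s)} .
$$
Expanding the powers and using independence gives, for even $s$,
$$
EF_s^2=[\sigma]_s^s,\qquad EF_s^4=[\mu]_s^s. \tag{5}
$$
The first identity is the one behind the bound of Welch (1974).

By (5), $[\sigma]_s^2\le[\mu]_s$. Since $\operatorname{Cov}(X_iX_j,X_kX_l)=\mu_{ijkl}-\sigma_{ij}\sigma_{kl}$ and $|\mathcal I_n|\ge m^2/4$, condition (A1) gives
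$$
[R]_s\le C[\mu]_s=C\|F_s\|_4^{4/s}. \tag{6}
$$

**Proof of Theorem 2.** We claim that, for all even $s$,
$$
[\mu]_s\le C\phi([\sigma]_s), \tag{7}
$$
where in the four classes $\phi(x)$ is, respectively,
$$
x^2,\qquad x,\qquad x\,\{6+2/p+\log(1/x)\}^{2/p},\qquad x^{(r-4)/(r-2)} .
$$

Under (C1) we use the tensorization argument of Bonami (1970). We show by induction on $s$ that $\|F\|_4\le K^s\|F\|_2$ for every $F=\sum_ia_iX_i^{(1)}\cdots X_i^{(s)}$. Let $E_s$ integrate the last copy and $E'$ the others. Condition (C1), Minkowski's inequality and the induction hypothesis give
$$
EF^4\le K^4E'(E_sF^2)^2\le K^4\{E_s(E'F^4)^{1/2}\}^2\le K^{4s}(EF^2)^2 .
$$
Hence $[\mu]_s\le K^4[\sigma]_s^2$ by (5).

For the other classes, put $K_r=\max_i\|X_i\|_r$. Independence and the triangle inequality give $\|F_s\|_r\le K_r^s$. For $r>4$, Hölder's inequality gives
$$
EF_s^4\le(EF_s^2)^{(r-4)/(r-2)}(E|F_s|^r)^{2/(r-2)}.
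$$
Taking $s$th roots,
$$
[\mu]_s\le K_r^{2r/(r-2)}\,[\sigma]_s^{(r-4)/(r-2)} .
$$
This is (7) for (C4), and letting $r\to\infty$ gives it for (C2). For (C3), put $x=[\sigma]_s\in(0,1]$ and take $r=6+2/p+\log(1/x)$. Then $x^{-2/(r-2)}\le e^2$ and $K_r^{2r/(r-2)}\le Cr^{2/p}$, so (7) holds again.

In each case $\phi$ is increasing on $(0,1]$ and $\phi(x)\le Cx^c$. With $\phi(0)=0$, the assumption $\rho_n=o(\rho^*(m))$ gives $\phi(2\rho_n)=o(1/L)$. By (3), $[\sigma]_s\le\rho_n+Cm^{-c/s}$. So either $[\sigma]_s\le2\rho_n$ or $[\sigma]_s\le2Cm^{-c/s}$. Now (6) and (7) give, with new constants,
$$
[R]_s\le C\phi(2\rho_n)+Cm^{-c/s}.
$$
This is (A3°), and Lemma 9 applies. ∎

**Proof of Theorem 4.** We use the $h$-dependent approximation (see Liu and Lin, 2009)
$$
S_i=E(X_i\mid\epsilon_i,\dots,\epsilon_{i-h+1}),\qquad \Delta_i=X_i-S_i .
$$
By martingale convergence, $\|\Delta_0\|_4\to0$ as $h\to\infty$. It follows that $\gamma_k\to0$ and $\operatorname{Var}(X_0X_k)\to1$, which gives (A1).

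Suppose that $j-i\ge2h$ and $l-k\ge2h$, and by symmetry that $i\le k$. If $k-i\ge h$, then $S_i$ is independent of $(S_j,S_k,S_l)$ and has mean zero. Otherwise $(S_i,S_k)$ is independent of $(S_j,S_l)$. In both cases,
$$
ES_iS_jS_kS_l=(ES_iS_k)(ES_jS_l).
$$
Take $\mathcal J_n=\{(i,j)\in\mathcal I_n:j-i>\sqrt m\}$ and $h=\lfloor\sqrt m/2\rfloor$. Uniformly on $\mathcal J_n$ we get
$$
R_{(i,j),(k,l)}=\gamma_{k-i}\gamma_{l-j}+o(1).
$$
If $|\gamma_k|=1$ for some $k\ge1$, then $|\gamma_{jk}|=1$ for all $j$, contrary to $\gamma_k\to0$. Thus $\sup_{k\ge1}|\gamma_k|<1$. Also, for each $\eta>0$, only finitely many lags have $|\gamma_k|>\eta/2$. This proves (A2°).

For (i), apply Theorem 2 with $\rho_n=\max_{\sqrt m\le k\le m}|\gamma_k|$, noting that $\rho^*(\sqrt m)\asymp\rho^*(m)$.

For (ii), keep the same $h$. We use Burkholder's inequality in the form $\|\sum D_j\|_4^2\le C\sum\|D_j\|_4^2$ for martingale differences $D_j$. Revealing $\epsilon_{i-h},\epsilon_{i-h-1},\dots$ in turn writes $\Delta_i$ as a sum of martingale differences with norms at most $\delta_4(j)$, $j\ge h$. So $\|\Delta_i\|_4\le C\Psi_4(h)$. Next, telescope:
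$$
\prod_{a=1}^sX_i^{(a)}=\prod_{a=1}^s\Delta_i^{(a)}+\sum_{a=1}^sS_i^{(a)}V_{i,a},\qquad
V_{i,a}=\prod_{a'<a}\Delta_i^{(a')}\prod_{a'>a}X_i^{(a')} .
$$
The variables $V_{i,a}$, $1\le i\le m$, do not involve the $a$th copy, and $\|S_i^{(a)}V_{i,a}\|_4\le(2\|X_0\|_4)^s$. Fix $a$ and let $i$ run through one residue class modulo $h$. The $S_i^{(a)}$ are then independent and centered, so the terms $S_i^{(a)}V_{i,a}$ are martingale differences. Apply Burkholder's inequality in each class, and sum over the $h$ classes and over $a$. This gives
$$
\|F_s\|_4\le(C\Psi_4(h))^s+C^s\sqrt{h/m}.
$$
By (6), $[R]_s\le C\Psi_4(h)^4+Cm^{-1/s}$. Since $\Psi_4(h)^4=o(1/L)$, Lemma 9 applies. ∎

### 5.4 A criterion for failure

Let $L^2$ be the Hilbert space of square integrable variables on the probability space carrying one row, including any latent variables.

**Lemma 10.** *Assume (A1) and (A4′). Let $H_n$ be positive semidefinite operators on $L^2$ with Hilbert–Schmidt norm at most one, and put*
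$$
\theta_n=L\min_\alpha\langle Y_\alpha,H_nY_\alpha\rangle .
$$
*If $\limsup\theta_n>0$, then (1) fails. Along any subsequence on which $\theta_n\to\infty$, we have $G_n\to-\infty$ in probability.*

*Proof.* Fix $\theta>0$ and work along a subsequence with $\theta_n\ge2\theta$. By Lemma 8(i), $\langle\tilde Y_\alpha,H_n\tilde Y_\alpha\rangle\ge\theta/L$ for all $\alpha$. Let $H$ be the compression of $H_n$ to the span of the $\tilde Y_\alpha$. Its eigenvalues satisfy $\lambda_k\ge0$ and $\sum\lambda_k^2\le1$.

Write $Z_\alpha=\langle\tilde Y_\alpha,\mathbf g\rangle$, where $\mathbf g$ has the standard Gaussian law $P_0$ on this span. Let $A=\{\max_\alpha|Z_\alpha|\le u\}$, with $u$ as in (4).

For $0<a\le1$, let $P_a=N(0,(I+aH)^{-1})$. Since $(I+aH)^{-1}\le I-aH/2$, every $Z_\alpha$ has variance at most $1-a\theta/(2L)$ under $P_a$. Also
$$
\bar\Phi\big(u/\sqrt{1-a\theta/(2L)}\big)\sim e^{-a\theta}\bar\Phi(u).
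$$
Šidák's inequality (Lemma 14(i)) therefore gives
$$
\liminf P_a(A)\ge\exp(-e^{-y/2-a\theta}).
$$
For $z>1$, the inequalities $x-x^2/2\le\log(1+x)\le x$, $x\ge0$, give
$$
E_0\Big(\frac{dP_a}{dP_0}\Big)^z=\prod_k\frac{(1+a\lambda_k)^{z/2}}{(1+za\lambda_k)^{1/2}}\le e^{z^2a^2/4}.
$$
By Hölder's inequality, $P_a(A)\le P_0(A)^{1-1/z}e^{za^2/4}$. Using Lemma 8(ii), (iv) and continuity of the bound in $y$, we obtain
$$
\liminf P(G_n\le y)\ge\exp\Big\{-\frac z{z-1}\Big(e^{-y/2-a\theta}+\frac{za^2}4\Big)\Big\}. \tag{8}
$$

Take $a=1$, and take $z$ so large that $ze^{-\theta}/(z-1)<1$. For $y$ sufficiently negative, the right side of (8) exceeds $\exp(-e^{-y/2})$, so (1) fails.

If $\theta_n\to\infty$, take $z=2$, let $\theta\to\infty$, and then let $a\to0$. This gives $P(G_n\le y)\to1$ for every $y$. ∎

### 5.5 The constructions

For $x\ge16$, define
$$
h(x)=(\rho^*(x)\log x)^{-1/2},\qquad \nu(x)=\tfrac12\rho^*(x)^2\log x\le\tfrac12 .
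$$
Let $U_x$ take each of the values $\pm h(x)$ with probability $\nu(x)/2$, and the value $0$ otherwise. Then
$$
EU_x^2=\frac{\rho^*(x)}2,\qquad EU_x^4=\frac1{2\log x},\qquad \operatorname{Var}(U_x^2)\ge\frac1{4\log x}. \tag{9}
$$
In the four classes, direct substitution gives, respectively,
$$
EU_x^4=2(EU_x^2)^2,\qquad |U_x|\le1,\qquad E\exp(|U_x|^p)\le2,\qquad E|U_x|^r=\tfrac12 . \tag{10}
$$

**Proof of Theorem 3.** Let $\zeta_i$ be independent random signs, independent of $U=U_m$, and put
$$
X_i=(1-EU^2)^{1/2}\zeta_i+U .
$$
Then $\sigma_{ij}=\rho^*(m)/2$ for $i\ne j$. By (10) the population lies in the given class and satisfies (A4′). For (C1), we use that a sum of independent centered variables with kurtosis at most $3$ has kurtosis at most $3$.

Since $\|U\|_4\to0$, we have $\max_{i<j}\|X_iX_j-\zeta_i\zeta_j\|_2\to0$. The variables $\zeta_i\zeta_j$ are orthonormal, so (A1) and (A2°) hold.

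Let $H_n$ be the orthogonal projection onto the span of $U^2-EU^2$. Since $\operatorname{Cov}(X_iX_j,U^2)=\operatorname{Var}(U^2)$, we have
$$
\langle Y_\alpha,H_nY_\alpha\rangle=\operatorname{Var}(U^2)/\tau_\alpha .
$$
By (9), $\liminf\theta_n\ge1/4$, and Lemma 10 applies. ∎

**Proof of Theorem 5.** We superpose slowly varying versions of $U_x$ on a sparse sequence of scales.

*Step 1: The scales.* In the three classes considered, $\nu(x)\to0$. Let $\xi$ be standard normal. Define $z=z(x)$ by $P(|\xi|>z)=\nu(x)$, and put
$$
f_x(t)=h(x)\operatorname{sign}(t)\min\{1,\,z(|t|-z)_+\}.
$$
Then $f_x(\xi)$ is symmetric, and $|f_x(\xi)|$ is stochastically dominated by $|U_x|$. Moreover $P(|\xi|>z+1/z)\sim\nu(x)/e$ and $z^2=O(\log\log x)$. So for all large $x$,
$$
\operatorname{Var}(f_x(\xi)^2)\ge\frac{h(x)^4\nu(x)}4=\frac1{8\log x},\qquad
\|f_x'(\xi)\|_4\le\frac{z}{(2\log x)^{1/4}}\le1 .
$$

Choose increasing integers $N_\ell$, $\ell\ge1$, among the values of $m_n$, and define $x_\ell$ by $\log x_\ell=32^{-\ell}\log N_\ell$. Take $N_\ell$ so large that the last display holds for $x=x_\ell\ge16$, and that
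$$
\rho^*(x_\ell)\le\min_{16\le k\le N_\ell^2}\omega_k\rho^*(k).
$$
This is possible. For fixed $\ell$, the ratio $\rho^*(x_\ell)/\rho^*(N_\ell^2)$ stays bounded as $N_\ell\to\infty$. The right side divided by $\rho^*(N_\ell^2)$ tends to infinity, because $\omega_k\to\infty$ and $\rho^*$ decreases to zero.

*Step 2: The process.* Let $\epsilon_i=(\zeta_i,\eta_{i,1},\eta_{i,2},\dots)$ consist of a random sign and standard normal variables, all independent. Such an innovation can be encoded by one real variable. Put
$$
U_i^{(\ell)}=2^{-\ell}f_{x_\ell}\Big(\frac1{N_\ell}\sum_{j=0}^{N_\ell^2-1}\eta_{i-j,\ell}\Big),\qquad
V_i=\zeta_i+\sum_{\ell\ge1}U_i^{(\ell)},\qquad X_i=\frac{V_i}{\|V_0\|_2}.
$$
By (10) and the triangle inequality, the series converges and $(X_i)$ belongs to the given class. The term $\zeta_0\zeta_k$ is orthogonal to the rest of $V_0V_k$, so $\operatorname{Var}(V_0V_k)\ge1$ for $k\ge1$.

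The components are independent. The $\ell$th has variance at most $4^{-\ell}\rho^*(x_\ell)$, and its autocovariance vanishes at lags $k\ge N_\ell^2$. Since $\|V_0\|_2\ge1$, we get $|\gamma_k|\le\omega_k\rho^*(k)$ for $k\ge16$.

Replacing one innovation in the $\ell$th moving average produces a standard normal variable with correlation $1-N_\ell^{-2}$ to the original. By Lemma 14(ii), the dependence measure of $U^{(\ell)}$ is at most $C2^{-\ell}/N_\ell$ at each of the first $N_\ell^2$ lags, and it is zero afterwards. Hence $\Psi_4(0)\le C+C\sum_\ell2^{-\ell}<\infty$.

*Step 3: Failure of the limit.* Take $n$ with $m=N_\ell$, and write $U_i=U_i^{(\ell)}$. For $1\le i\le m$, the moving averages at times $0$ and $i$ have correlation at least $1-1/m$. Lemma 14(ii) gives $\|U_i-U_0\|_4\le Cm^{-1/2}$.

Let $w$ be $U_0^2$ standardized to mean zero and variance one. The process $V-U$ is centered and independent of $U$, so for $i<j\le m$,
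$$
E(V_iV_jw)=E(U_iU_jw)\ge\operatorname{Var}(U_0^2)^{1/2}-Cm^{-1/2}.
$$
By Step 1,
$$
\operatorname{Var}(U_0^2)\ge\frac{16^{-\ell}}{8\log x_\ell}=\frac{2^\ell}{8L}.
$$
With $H_n$ the projection onto the span of $w$, we get $\theta_n\ge c2^\ell$ for large $\ell$. Lemma 10 completes the proof. ∎

**Proof of Theorem 6.** Burkholder's inequality gives (C1) and (A4′). Write $X_i=\sum_tf_i(t)\epsilon_t$, with $f_i\in\ell^2(\mathbb Z)$. For a symmetric Hilbert–Schmidt matrix $A$, put
$$
Q(A)=\sum_{t,t'}A_{tt'}(\epsilon_t\epsilon_{t'}-1\{t=t'\}).
$$
With $c_0=\min\{2,\operatorname{Var}(\epsilon_0^2)\}>0$, orthogonality gives
$$
\|Q(A)\|_2^2=2\sum_{t\ne t'}A_{tt'}^2+\operatorname{Var}(\epsilon_0^2)\sum_tA_{tt}^2\ge c_0\|A\|_{HS}^2 .
$$
We have $X_iX_j-\sigma_{ij}=Q(A_{ij})$, where $A_{ij}=(f_if_j^\top+f_jf_i^\top)/2$ and $\|A_{ij}\|_{HS}^2\ge1/2$. So (A1) holds, and part (i) follows from Theorem 4(i).

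For (ii), let $\Lambda$ equal $c_0^{1/2}Q^{-1}$ on the closed range of $Q$, and zero on its orthogonal complement in $L^2$. Then $\|\Lambda\|\le1$. Put
$$
\Gamma=\frac1m\sum_{k=1}^mf_kf_k^\top,\qquad v=\|\Gamma\|_{HS}^2=\frac{\Theta_n}L .
$$
The operator $\Gamma\otimes\Gamma:A\mapsto\Gamma A\Gamma$ is positive semidefinite, with Hilbert–Schmidt norm $v$. So $H_n=v^{-1}\Lambda^*(\Gamma\otimes\Gamma)\Lambda$ is admissible in Lemma 10. With $d_{ij}=f_i^\top\Gamma f_j$,
$$
\langle Y_{ij},H_nY_{ij}\rangle=\frac{c_0\,(d_{ii}d_{jj}+d_{ij}^2)}{2v\tau_{ij}} .
$$

Let $d_*=m^{-1}\sum_{0\le k<\lceil m/2\rceil}\gamma_k^2$. For every $i\le m$,
$$
d_{ii}=\frac1m\sum_{k=1}^m\gamma_{i-k}^2\ge d_* .
$$
Split the sum defining $\Gamma$ into two intervals of length at most $\lceil m/2\rceil$. Each part has squared Hilbert–Schmidt norm at most $2d_*$, so $v\le8d_*$. The $\tau_{ij}$ are bounded, and therefore $\theta_n\ge cLv=c\Theta_n$. Lemma 10 gives (ii).

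For (iii), eventual monotonicity gives $\Theta_n\ge(1-o(1))\gamma_m^2\log m$. Thus (1) forces $\gamma_{m_n}^2\log m_n\to0$. For large $n$ and $m_n\le k<m_{n+1}$ we have $\gamma_k^2\log k\le\gamma_{m_n}^2\log m_{n+1}$, which also tends to zero. The converse is (i). ∎

**Proof of Theorem 7.** (i) The population lies in (C4) for some $r>4$, and (3) holds with $\rho_n=0$. The proof of Theorem 2 gives (A3°). The band contains $o(m^2)$ pairs, so Lemma 9 applies.

(ii) Divide $\{1,\dots,m\}$ into $k=\lceil m/B_n\rceil$ intervals of length at most $B_n$, and let $e(i)$ label the interval containing $i$. Then $k\to\infty$ and $\rho:=(\log k/L)^{1/4}\to0$. With independent standard normal variables $\xi_i,\eta_e$, put
$$
X_i=\sqrt{1-\rho}\,\xi_i+\sqrt\rho\,\eta_{e(i)} .
$$
Then $H_0$ holds, and (A1) and (A2°) follow as in Theorem 3.

For $j-i>B_n$, the variable $Y_{ij}=X_iX_j$ is $\rho\,\eta_{e(i)}\eta_{e(j)}$ plus a term of norm $\sqrt{1-\rho^2}$. By Lemma 8(i), $Z_{ij}$ can therefore be realized as $\rho$ times one of $\binom k2$ standard normal variables, plus a centered normal variable with standard deviation at most $\sqrt{1-\rho^2}+o(1/L)$. By a union bound, with probability tending to one,
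$$
\max_{j-i>B_n}|Z_{ij}|\le2\rho\sqrt{\log k}+2\sqrt L\{\sqrt{1-\rho^2}+o(1/L)\}\le2\sqrt L\,(1-\rho^2/3).
$$
Here we used $\sqrt{\log k}=\rho^2\sqrt L$ and $\rho^2L\ge\sqrt L$. The square of the right side is at most $4L-\sqrt L$. Lemma 8(ii) and (iv) finish the proof. ∎

## 6. Some auxiliary results

### 6.1 A normal comparison

The next lemma extends Lemma 7 of Xiao and Wu (2011), and Step 3 of its proof uses their graph argument. Averaged exponential forms of Berman's condition, like the one in Step 1, go back to Leadbetter, Lindgren and Rootzén (1978).

Given $\eta>0$, call an ordered tuple of distinct elements of $\mathcal J_n$ *separated* if all its pairwise correlations are at most $\eta$ in absolute value.

**Lemma 11.** *Let $(Z_\alpha)_{\alpha\in\mathcal I_n}$ be centered Gaussian with unit variances and correlations $R$ satisfying (A2°) and (A3°). Fix $d\ge1$. There are $\eta,\lambda_0>0$, and for each ordered $d$-tuple $\mathbf a$ of distinct elements of $\mathcal J_n$ a subtuple $\mathbf a'$, with the following properties. If $\mathbf a$ is separated, then $\mathbf a'=\mathbf a$. The correlation matrix of $\mathbf a'$ has least eigenvalue at least $\lambda_0$. Whenever $u>0$ satisfies (4) up to $o(1)$,*
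$$
\sum_{\mathbf a\text{ separated}}P(\min_{\mathbf a}|Z_\alpha|>u)\to e^{-dy/2},\qquad
\sum_{\mathbf a\text{ not separated}}P(\min_{\mathbf a'}|Z_\alpha|>u)\to0 .
$$

*Proof. Step 1: Exponential averages.* We show that for every $D>0$ and all sufficiently small $\eta>0$,
$$
\operatorname{Av}\big[(e^{DL|R|}-1)1\{|R|\le\eta\}\big]\to0 .
$$
Since $(e^x-1)^2\le2(\cosh2x-1)$ for $x\ge0$, and $D$ is arbitrary, it suffices to prove this with $\cosh(DLR)$ in place of $e^{DL|R|}$.

By (A3°), $\operatorname{Av}R^s\le(2\varepsilon_n/L)^s+(2C)^sm^{-c}$ for even $s$. Fix $a\in(0,1)$ and expand $\cosh(DLR)-1$ in a power series. The terms with $s\le aL$ contribute at most
$$
\cosh(2D\varepsilon_n)-1+m^{-c}a^{-aL}\sum_{s\ge0}\frac{(2CDaL)^s}{s!}
=o(1)+m^{-c+a\{2CD+\log(1/a)\}} .
$$
This tends to zero if $a$ is small. If $|R|\le\eta\le a/(2eD)$, each term with $s>aL$ is at most $(eDL\eta/s)^s\le2^{-s}$. The sum of these terms also tends to zero.

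*Step 2: Separated tuples.* The case $d=1$ is immediate, so let $d\ge2$ and $d\eta\le1/2$. For a separated tuple, let $\delta$ be $d$ times its largest absolute off-diagonal correlation. The eigenvalues of its correlation matrix lie in $[1-\delta,1+\delta]$. Comparing Gaussian densities, $p_{\mathbf a}=P(\min_{\mathbf a}|Z_\alpha|>u)$ satisfies
$$
\Big(\frac{1-\delta}{1+\delta}\Big)^{d/2}\Big\{2\bar\Phi\Big(\frac u{\sqrt{1-\delta}}\Big)\Big\}^d\le p_{\mathbf a}\le\Big(\frac{1+\delta}{1-\delta}\Big)^{d/2}\Big\{2\bar\Phi\Big(\frac u{\sqrt{1+\delta}}\Big)\Big\}^d .
$$
We have $|(\log\bar\Phi)'(x)|\le x+1$ for $x\ge0$, and $u^2\le4L$. So there is $D$, depending only on $d$, such that
$$
\Big|\frac{p_{\mathbf a}}{\{2\bar\Phi(u)\}^d}-1\Big|\le\sum_{\alpha\ne\beta\text{ in }\mathbf a}(e^{DL|R_{\alpha\beta}|}-1).
$$
Choose $\eta$ small enough for Step 1 with this $D$. By (A2°), the number of separated tuples is $(1-o(1))|\mathcal I_n|^d$. Since $2|\mathcal I_n|\bar\Phi(u)\to e^{-y/2}$, the first limit follows.

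*Step 3: The remaining tuples.* Let $\bar R\in[0,1)$ bound the absolute off-diagonal correlations on $\mathcal J_n$. Put $\chi=(1-\bar R)/(1+\bar R)$, and require also $d^2\eta\le\chi/2$.

Join two elements of a tuple if their absolute correlation exceeds $\eta$. A tuple that is not separated has $k<d$ connected components. By (A2°), there are at most $m^{2k+o(1)}$ tuples with $k$ components. Form $\mathbf a'$ from two elements of one nontrivial component and one element of each other component. Its least eigenvalue is at least $1-\bar R-d\eta\ge(1-\bar R)/2=:\lambda_0$. This bound also holds for separated tuples.

Give the first two elements of $\mathbf a'$ weight $w_\alpha=1/(1+\bar R)$, and the others weight $1$. Then $\sum w_\alpha=k+\chi$. For any choice of signs, the variance of $\sum\pm w_\alpha Z_\alpha$ is at most $k+\chi+d^2\eta$. Hence
$$
P(\min_{\mathbf a'}|Z_\alpha|>u)\le2^d\exp\Big\{-\frac{u^2(k+\chi)^2}{2(k+\chi+d^2\eta)}\Big\}
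\le2^de^{-u^2(k+\chi/2)/2}=m^{-2k-\chi+o(1)} .
$$
Summing over the tuples and over $k$ gives the second limit. ∎

### 6.2 Gaussian approximations

**Lemma 12** (Zaitsev, 1987). *Let $S$ be a sum of independent centered vectors $\xi$ in $\mathbb R^d$, each satisfying*
$$
|E\langle\xi,x\rangle^2\langle\xi,x'\rangle^{k-2}|\le\tfrac12k!\,\kappa^{k-2}|x'|^{k-2}E\langle\xi,x\rangle^2 \tag{11}
$$
*for all integers $k\ge3$ and all $x,x'\in\mathbb R^d$. Let $Z$ be centered Gaussian with the covariance matrix of $S$. For every $t>0$ and every Borel set $A$, with open $t$-neighborhood $A^t$,*
$$
P(S\in A)\le P(Z\in A^t)+C_d\,e^{-t/(C_d\kappa)},
$$
*where $C_d$ depends only on $d$. The same holds with $S$ and $Z$ interchanged.*

**Lemma 13** (Chernozhukov, Chetverikov, Kato and Koike, 2022; bounded case of Theorem 2.1). *Let $W$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors in $\mathbb R^N$ whose coordinates have variance one and absolute value at most $\kappa$. Let $Z$ be centered Gaussian with the covariance matrix of $W$. For every rectangle $A$,*
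$$
|P(W\in A)-P(Z\in A)|\le C\{\kappa^2\log^5(Nn)/n\}^{1/4},
$$
*where $C$ is an absolute constant.*

### 6.3 Two Gaussian inequalities

**Lemma 14.** *(i) (Šidák, 1967.) For a centered Gaussian vector $(Z_\alpha)$ and $u>0$,*
$$
P(\max_\alpha|Z_\alpha|\le u)\ge\prod_\alpha P(|Z_\alpha|\le u).
$$

*(ii) Let $\xi,\xi'$ be jointly normal with standard marginals and correlation $1-t$, $0\le t\le1$. Let $f$ be continuous and piecewise linear with finitely many pieces. Then*
$$
\|f(\xi)-f(\xi')\|_4\le3\sqrt t\,\|f'(\xi)\|_4 .
$$

*Proof of (ii).* This is the rotation argument of Maurey and Pisier (Pisier, 1986). Let $\xi_\vartheta=\xi\cos\vartheta+\xi^\perp\sin\vartheta$, where $\xi^\perp$ is an independent standard normal variable. For each $\vartheta$, the variable $\xi_\vartheta$ and its derivative in $\vartheta$ are independent and standard normal. So the derivative of $f(\xi_\vartheta)$ has $L^4$ norm $3^{1/4}\|f'(\xi)\|_4$. Integrate over $0\le\vartheta\le\arccos(1-t)$, an interval of length at most $2\sqrt t$. ∎
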